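\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eqdef}{\triangleq}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\ERM}{ERM}

\title{Why Are Two Samples Better Than One?\\
A Short Analysis of Empirical Revenue Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who prices a good by Empirical Revenue Maximization, using one sample
from a regular distribution, is guaranteed half of the optimal revenue and no
more. Babaioff, Gonczarowski, Mansour, and Moran showed that a second sample
raises the guarantee above $0.509$. Their proof is a long case analysis that
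ends in a numerical minimization, and the later improvements rely on
optimization solvers. We give a short, self-contained proof that can be checked
by hand and yields the constant $9/17>0.529$. It rests on one observation:
given the lower sample, the algorithm does nearly as well as always posting the
lower sample, and also nearly as well as always posting the higher one.
\end{abstract}

\section{Introduction}

The basic problem of revenue maximization has one seller, one good, and one
buyer, whose value is drawn from a distribution $F$. A seller who knows $F$ can
do no better than to post a price \citep{Myerson81}; let $\OPT(F)$ be her
optimal expected revenue. A seller who sees only $n$ samples from $F$ may
instead post the price that is best for the uniform distribution on those
samples. This rule is \emph{Empirical Revenue Maximization} (ERM), and we write
$\ERM(F,n)$ for its expected revenue.

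For regular distributions, the worst-case ratio of $\ERM(F,1)$ to $\OPT(F)$ is
exactly one half \citep{DRY10}. \citet{BGMM18} proved that
$\ERM(F,2)>0.509\cdot\OPT(F)$ for all regular $F$, so that a second sample
improves the worst case. They also showed why this is delicate: a second sample
can lower the revenue from a particular distribution, and raising the entire
revenue curve can lower $\ERM(F,2)$. The one-sample proof, which replaces the
revenue curve by a triangle beneath it, therefore does not carry over. In this
paper we give a short proof of their theorem, with a somewhat larger constant.

\begin{theorem}[See Theorem~\ref{main-thm} and Corollary~\ref{monotone}]
On every regular distribution, ERM with two samples earns in expectation at
least $9/17$ of the optimal revenue. Its worst-case guarantee is thus strictly
higher with two samples than with one.
\end{theorem}

The proof conditions on the lower of the two samples. The choice made by ERM is
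then described by a single number $s$, the probability that it posts the higher
sample. We compare ERM with two fixed rules, ``post the lower sample'' and
``post the higher sample,'' and find that it trails each of them by at most
$s(1-s)$ times the revenue of the lower sample. Eliminating $s$ leaves lower
bounds that are \emph{linear} in the revenue curve, and these are easy to
integrate.

Section~\ref{model} sets up the model. Section~\ref{main} states three lemmas
and deduces the theorem from them. The lemmas are proved in
Sections~\ref{sec-compare}--\ref{sec-below}.

\subsection{Further Related Work}

The closest work is that of \citet{BGMM18}. They treat separately the cases in
which both samples lie below the optimal price, both lie above it, and one lies
on each side. Each case has its own threshold function, and two of the cases
split further. Their bound for the third case is below one half, so the three
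bounds are weighed against each other by numerically minimizing a function of
the optimal quantile.

We take from them the split at the optimal price, the description of ERM by a
threshold, and the comparison with the lower sample in Lemma~\ref{compare},
which they prove in their Section~6 for two samples above the optimal price. We
also use the area bound of \citet{DRY10}. All of this is rederived below. What
we add is the matching comparison with the higher sample, the differential
inequality behind Lemma~\ref{above}, and the joint treatment of the two
remaining cases in Lemma~\ref{below}. Neither of our two bounds falls below one
half, so there is no loss to make up.

Larger constants have been obtained by computer. \citet{DZ20} used semidefinite
programs to prove a guarantee of $0.558$ for a rounded version of ERM.
\citet{AV21} placed the worst-case ratio of ERM itself between $0.5914$ and
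$0.61035$, by solving mixed-integer programs with over a thousand binary
variables. We do not match these constants; our aim is a simple proof. Pricing
rules other than ERM for a small number of samples are studied by
\citet{ABB22}.

\section{Preliminaries}\label{model}

\subsection{Model and Notation}

\paragraph{Values and Quantiles}
The buyer's value $V$ has an atomless distribution $F$ on $[0,\infty)$. For a
quantile $q\in(0,1]$, let $v(q)$ be the largest price $p$ with
$\Pr[V\ge p]=q$. The function $v$ is decreasing, it is positive on $(0,1)$, and
it maps a uniformly random quantile to a sample from $F$.

\paragraph{The Revenue Curve}
The price $v(q)$ earns expected revenue $r(q)\eqdef q\cdot v(q)$; we set
$r(0)\eqdef0$. As in \citet{BGMM18}, $F$ is \emph{regular} if $r$ is concave,
and we assume this throughout. By concavity, $r$ is bounded (by $2r(1/2)$) and
is locally Lipschitz on $(0,1)$, and the optimal revenue is
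\[
\OPT(F)=\sup_{0<a<1}r(a)\in(0,\infty).
\]

\paragraph{Empirical Revenue Maximization}
With one sample, ERM posts that sample. With two samples $v_1\ge v_2$, the
empirical revenues of the prices $v_1$ and $v_2$ are $v_1/2$ and $v_2$. So ERM
posts $v_1$ if $v_1\ge2v_2$, and $v_2$ otherwise. The quantity $\ERM(F,n)$ is
the expected revenue of the posted price from a buyer whose value is
independent of the $n$ samples.

\subsection{Additional Notation}

Let $y$ be the quantile of the lower of two independent samples. It is the
larger of two uniform quantiles, so it has density $2y$ on $(0,1)$. Given $y$,
the higher sample has quantile $zy$, where $z$ is uniform on $(0,1)$.

\begin{definition}[$m$; $s$]
For $y\in(0,1)$, condition on the lower sample having quantile $y$. Let $m(y)$
be the expected revenue of ERM, and let $s=s(y)$ be the probability that ERM
posts the higher sample, that is, the length of
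$\{z\in(0,1) : v(zy)\ge2v(y)\}$.
\end{definition}

The condition $v(zy)\ge2v(y)$ is the same as $r(zy)\ge2z\,r(y)$. Since $v$ is
decreasing, continuous, and positive on $(0,1)$, we have $0\le s<1$ and
\begin{equation}\label{threshold}
r(zy)\ge2z\,r(y)\quad\text{for }0\le z\le s,
\qquad\qquad
r(zy)<2z\,r(y)\quad\text{for }s<z\le1.
\end{equation}
Consequently (see Figure~\ref{fig}),
\begin{equation}\label{erm}
m(y)=\int_0^s r(zy)\,dz+(1-s)\,r(y),
\qquad\qquad
\ERM(F,2)=\int_0^1 2y\,m(y)\,dy.
\end{equation}

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=8cm,y=2.2cm]
\fill[blue!15] plot[domain=0:0.4,samples=30] (\x,{4*\x*(1-\x)})
  -- (0.4,0.84) -- (0.7,0.84) -- (0.7,0) -- cycle;
\draw (0,1.8) -- (0,0) -- (1.03,0);
\draw[blue,very thick] plot[domain=0:1,samples=60] (\x,{4*\x*(1-\x)});
\draw[dashed] (0,0) -- (0.7,1.68) -- (0.7,0);
\draw[dashed] (0.4,0.96) -- (0.4,0);
\node[below] at (0,0) {$0$};
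\node[below] at (0.4,0) {$sy\vphantom{0}$};
\node[below] at (0.7,0) {$y\vphantom{0}$};
\node[below] at (1,0) {$1$};
\node[right] at (0.7,1.68) {$2r(y)$};
\node[above right] at (0.7,0.82) {$r(y)$};
\end{tikzpicture}
\caption{ERM posts the higher sample when its point on the revenue curve lies on
or above the dashed ray. The shaded area is $y\cdot m(y)$.}\label{fig}
\end{figure}

\subsection{A Single Sample}

For $0<a\le y\le1$, the curve $r$ lies above its chords over $[0,a]$ and
$[a,y]$. Hence
\begin{equation}\label{area}
2\int_0^y r(q)\,dq\;\ge\;a\,r(a)+(y-a)\bigl(r(a)+r(y)\bigr)
\;=\;y\,r(a)+(y-a)\,r(y).
\end{equation}
The case $y=1$ is the argument of \citet{DRY10}: it gives
$\ERM(F,1)=\int_0^1r(q)\,dq\ge\frac12\OPT(F)$. The constant $\frac12$ is best
possible, because the uniform distribution on $[1,1+\varepsilon]$ is regular and
has $\ERM(F,1)\le\frac{1+\varepsilon}{2}$ and $\OPT(F)\ge1$.

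\section{Main Result}\label{main}

\begin{theorem}\label{main-thm}
Every regular distribution $F$ satisfies
$\ERM(F,2)\ge\frac{9}{17}\cdot\OPT(F)>0.509\cdot\OPT(F)$.
\end{theorem}

Together with the one-sample bound, this separates the two guarantees.

\begin{corollary}\label{monotone}
$\inf_{\text{regular }F}\frac{\ERM(F,2)}{\OPT(F)}\ge\frac{9}{17}>\frac12
=\inf_{\text{regular }F}\frac{\ERM(F,1)}{\OPT(F)}$.
\end{corollary}

Given $y$, always posting the lower sample earns $r(y)$, and always posting the
higher sample earns $\frac1y\int_0^y r(q)\,dq$. Our first lemma, proved in
Section~\ref{sec-compare}, says that ERM comes close to the better of the two.

\begin{lemma}\label{compare}
For every $y\in(0,1)$, with $s=s(y)$,
\[
m(y)\;\ge\;\max\left\{r(y),\ \frac1y\int_0^y r(q)\,dq\right\}-s(1-s)\,r(y).
\]
\end{lemma}

We now fix any $a\in(0,1)$ and compare ERM with the \emph{reference price}
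$v(a)$, by splitting the integral for $\ERM(F,2)$ at $y=a$. One may think of
$v(a)$ as the optimal price, although its optimality is never used.

\subsection{Both Samples Above the Reference Price}

This event has probability $a^2$. On it, the loss $s(1-s)\,r(y)$ is offset by
the shape of the curve: a large $s$ forces $r$ to have a small slope at $y$. In
Section~\ref{sec-above} we use this to bound $2y\,m(y)$ from below by an exact
derivative.

\begin{lemma}\label{above}
For every $a\in(0,1)$,
\[
\int_0^a 2y\,m(y)\,dy\;\ge\;\frac35\,a^2\cdot r(a).
\]
\end{lemma}

\subsection{At Least One Sample Below the Reference Price}

This event has probability $2a(1-a)+(1-a)^2$. Here we need only
$s(1-s)\le\frac14$. In Section~\ref{sec-below} we compare ERM with the lower
sample when $y$ is in the first half of $[a,1]$, and with the higher sample
when $y$ is in the second half.

\begin{lemma}\label{below}
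For every $a\in(0,1)$,
\[
\int_a^1 2y\,m(y)\,dy\;\ge\;\left(a(1-a)+\frac{13}{24}(1-a)^2\right)\cdot r(a).
\]
\end{lemma}

\subsection{Completing the Proof of Theorem~\ref{main-thm}}

\begin{proof}[Proof of Theorem~\ref{main-thm}]
By \eqref{erm} and Lemmas~\ref{above} and~\ref{below}, for every $a\in(0,1)$,
\[
\frac{\ERM(F,2)}{r(a)}
\;\ge\;\frac35a^2+a(1-a)+\frac{13}{24}(1-a)^2
\;=\;\frac12+\frac{a^2}{10}+\frac{(1-a)^2}{24}
\;\ge\;\frac12+\frac{1}{10+24}\;=\;\frac{9}{17},
\]
where the second inequality is Cauchy--Schwarz. Since $\OPT(F)=\sup_a r(a)$,
the theorem follows.
\end{proof}

\section{Comparing ERM with Each Sample: Proof of Lemma~\ref{compare}}
\label{sec-compare}

\begin{proof}[Proof of Lemma~\ref{compare}]
ERM departs from the lower sample only when $z\le s$, and from the higher
sample only when $z>s$. The two halves of \eqref{threshold} therefore give
\begin{align*}
m(y)-r(y)&=\int_0^s\bigl(r(zy)-r(y)\bigr)\,dz
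\;\ge\; r(y)\int_0^s(2z-1)\,dz\;=\;-s(1-s)\,r(y),\\
m(y)-\int_0^1r(zy)\,dz&=\int_s^1\bigl(r(y)-r(zy)\bigr)\,dz
\;\ge\; r(y)\int_s^1(1-2z)\,dz\;=\;-s(1-s)\,r(y).
\end{align*}
As $\int_0^1r(zy)\,dz=\frac1y\int_0^yr(q)\,dq$, these are the two claimed
bounds.
\end{proof}

\section{Both Samples Above the Reference Price: Proof of Lemma~\ref{above}}
\label{sec-above}

\begin{proof}[Proof of Lemma~\ref{above}]
Let $y\in(0,1)$ be a point at which $r$ is differentiable, and let $s=s(y)$. By
\eqref{threshold}, and because $r$ lies below its tangent at $y$,
\[
2s\,r(y)\;\le\; r(sy)\;\le\; r(y)-(1-s)\,y\,r'(y).
\]
Thus $y\,r'(y)\le\bigl(1-\frac{s}{1-s}\bigr)r(y)\le(1-s-s^2)\,r(y)$, and so
$\bigl(y^2r(y)\bigr)'\le(3-s-s^2)\,y\,r(y)$. On the other hand,
Lemma~\ref{compare} gives $m(y)\ge(1-s+s^2)\,r(y)$. Therefore
\[
2y\,m(y)-\frac35\bigl(y^2r(y)\bigr)'\;\ge\;\frac{13s^2-7s+1}{5}\cdot y\,r(y)
\;\ge\;0,
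\]
since the quadratic has discriminant $49-52<0$. The function $y^2r(y)$ is
locally Lipschitz on $(0,1)$ and tends to $0$ as $y\to0$. Integrating over
$[\varepsilon,a]$ and letting $\varepsilon\to0$ proves the lemma.
\end{proof}

\section{At Least One Sample Below the Reference Price: Proof of
Lemma~\ref{below}}\label{sec-below}

\begin{proof}[Proof of Lemma~\ref{below}]
For $y\in[a,1)$, Lemma~\ref{compare} with $s(1-s)\le\frac14$ gives two bounds,
the second of which uses \eqref{area}:
\begin{align}
2y\,m(y)&\ge\tfrac32\,y\,r(y),\label{low}\\
2y\,m(y)&\ge2\int_0^yr(q)\,dq-\tfrac12\,y\,r(y)
\;\ge\; y\,r(a)+\bigl(\tfrac y2-a\bigr)\,r(y).\label{high}
\end{align}
Write $b\eqdef1-a$, substitute $y=a+bu$, and let $f(u)\eqdef r(a+bu)/r(a)$.
Then $f$ is concave and nonnegative on $[0,1]$, with $f(0)=1$. Using
\eqref{low} for $u\le\frac12$ and \eqref{high} for $u>\frac12$, we obtain
\begin{align*}
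\frac{1}{r(a)}\int_a^1 2y\,m(y)\,dy
&\ge b\int_0^{1/2}\frac32(a+bu)f(u)\,du
+b\int_{1/2}^1\left(a+bu+\frac{bu-a}{2}\,f(u)\right)du\\
&=ab\cdot\left[\frac12+\frac32\int_0^{1/2}f(u)\,du
-\frac12\int_{1/2}^1f(u)\,du\right]\\
&\qquad+b^2\cdot\left[\frac38+\frac32\int_0^{1/2}uf(u)\,du
+\frac12\int_{1/2}^1uf(u)\,du\right].
\end{align*}
The first bracket equals $\frac12+\int_0^1\bigl(f(u/2)-\frac12f(u)\bigr)\,du$.
It is at least $1$, because concavity gives
$f(u/2)\ge\frac12\bigl(1+f(u)\bigr)$. In the second bracket we use
$f(u)\ge1-u$. Since $u(1-u)$ has integral $\frac1{12}$ over each half of
$[0,1]$, this bracket is at least $\frac38+\frac18+\frac1{24}=\frac{13}{24}$.
The total is at least $ab+\frac{13}{24}b^2$, as claimed.
\end{proof}

\end{document}
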